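# Exact controllability of hyperelasticity near stable equilibria by one nonnegative active fiber stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the undamped equations of three-dimensional nonlinear elastodynamics with constant total volume, as they arise in cardiac mechanics. The only control is a nonnegative scalar tension, acting in the whole body along one prescribed family of fibers. The domain, the fibers and the strain energy are assumed real-analytic. The elastic constants satisfy an explicit non-degeneracy condition at one point, which holds for the Saint Venant–Kirchhoff, Fung and neo-Hookean laws and every nonzero fiber field. We prove that two smooth compatible states can be joined exactly, in a large time, if each is close enough to an equilibrium that is connected to rest through stable equilibria with nonnegative tension. These equilibria need not be small, the fibers need not be generic, and the system linearized at rest may have infinitely many uncontrollable modes. The main step shows that, under a generic small resting tension, the stretch of the fibers determines the whole strain of a linear wave through a differential identity.

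**Keywords.** Nonlinear elastodynamics, active stress, global volume constraint, exact controllability, nonnegative controls, return method.

**AMS codes (2020).** 93B05, 93C20, 74B20, 74L15, 35L72.

## 1. Introduction

At each point of a muscle the actuator is a single number, the tension developed along the local fiber, and this number cannot be negative. The displacement, in contrast, has three components and obeys a quasilinear hyperbolic system. It is therefore unclear which states a muscle can reach by its own contraction.

Motivated by defibrillation, Court [7] studied an optimal control problem for a hyperelastic heart of constant volume, driven by such an active stress. He derived optimality conditions for small data, after adding a damping term that makes the system parabolic. He expected a scalar control to be rich enough because the quantity to be optimized, the cavity pressure, is itself scalar [7, Appendix A.4]. The present article shows that, in the undamped model and under the assumptions of section 2.2, this scalar controls the entire state near stable equilibria.

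### 1.1. Elastodynamics equations with active stress and constant volume

The body occupies a domain $\Omega\subset\mathbb R^3$. It is clamped on $\Gamma_D$, and the rest $\Gamma_N$ of its boundary encloses an incompressible fluid. For a displacement $u$ we write $F=I+\nabla u$ and $E=\frac12(F^TF-I)$. Given a strain energy $\mathcal W(x,E)$, a fiber field $\mathfrak f(x)$ and a tension $\xi(x,t)$, the stress is
$$\sigma(\nabla u,\xi)=F\Big(\frac{\partial\mathcal W}{\partial E}(x,E)+\xi\,\mathfrak f\otimes\mathfrak f\Big).$$
The displacement and the pressure $\mathfrak p(t)$ satisfy
$$
\begin{aligned}
\ddot u-\operatorname{div}\sigma(\nabla u,\xi)&=0&&\text{in }\Omega\times(0,T),&&(1a)\\
\sigma(\nabla u,\xi)n+\mathfrak p\,(\operatorname{cof}F)n&=0&&\text{on }\Gamma_N\times(0,T),&&(1b)\\
\textstyle\int_\Omega\det F\,dx-|\Omega|&=0&&\text{in }(0,T),&&(1c)\\
u&=0&&\text{on }\Gamma_D\times(0,T).&&(1d)
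\end{aligned}
$$
This differs from the system of [7] in two respects. There is no damping. The active stress has the frame-indifferent form $\xi F\mathfrak f\otimes\mathfrak f$, whose linearization at rest is the tensor $\xi\,\mathfrak f\otimes\mathfrak f$ used there.

### 1.2. A controllability problem

Let $\mathcal E$ be the set of equilibria that are connected to rest by a path of stable equilibria with $\xi\ge0$. We assume that the data are analytic, that the reference configuration is stress-free with a positive elasticity tensor, and that the elastic constants satisfy condition **A3** below. We prove two results.

- For a dense set of small positive tensions $\xi^*(x)$, system (1) is locally exactly controllable near the corresponding equilibrium, between smooth compatible states, in arbitrarily small time (Theorem 5.5).
- Two smooth compatible states that are close enough to two given elements of $\mathcal E$ can be joined exactly, in a large time, by a smooth tension $\xi\ge0$ (Theorem 5.6).

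In particular, fibers that only pull can stop, or create, any sufficiently small smooth vibration in finite time.

For elasticity with fewer controls than equations, the closest result known to us is that of Zuazua [19]. It concerns approximate controllability of the linear system by planar volume forces in generic domains. Quasilinear hyperbolic systems with a reduced number of controls were treated in one space dimension in [1, 18]. For the Navier–Stokes equations one component of the force suffices [6, 10]. Controllability between steady states is known for quasilinear wave equations with boundary controls [17], and for linear wave equations with nonnegative controls [16]. Contractile bodies have been studied by numerical optimal control, for instance in [3]. We know of no earlier exact controllability theorem for three-dimensional elasticity driven by a scalar active stress.

### 1.3. On the failure of the linear test

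Take a homogeneous isotropic spherical shell with straight fibers $\mathfrak f=(0,0,1)$. The torsional fields $g(x_1^2+x_2^2,x_3)(-x_2,x_1,0)$ form an infinite-dimensional invariant subspace of the system linearized at rest. They do not stretch the fibers. Hence the torsional part of a linearized solution is independent of $\xi$ for all time, and Theorem 5.6 is a nonlinear effect in this case.

### 1.4. Methodology

We move slowly to an equilibrium with a better linearization, control there, and move slowly to the target. This version of the return method [5] was used by Coron [4] for a water tank and by Beauchard [2] for a Schrödinger equation.

The main task is to find the intermediate equilibrium. Let $L$ be the linearized elasticity operator and $B$ the linearized fiber stretch. We construct a differential relation between $B,BL,BL^2,\dots$ that holds at all equilibria of a family, and we differentiate it with respect to the tension. Oscillating variations of the tension then produce the five missing components of the strain. The resulting identity is a form of the algebraic solvability of Gromov [8], as used in [1, 6, 18].

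This identity loses derivatives, and we do not know whether it persists along nearby motions. We therefore use it at one equilibrium only, on a sequence of shrinking time intervals. The scheme combines the time iteration of Lebeau and Robbiano [11] (see the survey [12]) with frequency truncations of Nash–Moser type.

The paper is organized as follows. Section 2 contains the notation and assumptions, and section 3 the wellposedness results. The differential identity is proved in section 4, and the controllability theorems in section 5. Section 6 concludes. The Appendix contains a linear estimate and the verification of **A3** for classical strain energies.

## 2. Notation and assumptions

### 2.1. General notation

*Smooth* means $C^\infty$ up to the boundary. We write $\|\cdot\|_r$ for the $C^r$ norm in all the variables of a function, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. A function is *flat* at $t_0$ if all its derivatives vanish for $t=t_0$. The space of symmetric matrices is $\mathrm{Sym}$. Primes on $\mathcal W$ denote derivatives in $E$, and $\mathcal W_0''$, $\mathcal W_0'''$ are their values at $E=0$. We set
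$$V=\{v\in H^1(\Omega;\mathbb R^3): v=0\text{ on }\Gamma_D\}.$$
A *triple* $X=(u,\mathfrak p,\xi)$ is always smooth, with $u=0$ on $\Gamma_D$ and $\det F>0$. Its *state* at time $t$ is $(u,\dot u)(t)$.

### 2.2. Assumptions on the geometry and the strain energy

The following assumptions hold throughout.

**A1.** The domain $\Omega$ is bounded and connected, with real-analytic boundary. The sets $\Gamma_D$ and $\Gamma_N$ are nonempty unions of components of $\partial\Omega$ and form a partition of it. The field $\mathfrak f$ is real-analytic near $\overline\Omega$.

**A2.** The energy $\mathcal W$ is smooth on $\overline\Omega\times\{I+2E>0\}$ and real-analytic near $\overline\Omega\times\{0\}$. For every $x\in\overline\Omega$ we have $\mathcal W'(x,0)=0$, and $\mathcal W''_0$ is positive definite on $\mathrm{Sym}$.

For $\zeta\in\mathbb R^3\setminus\{0\}$, define the vector $b_0(\zeta)$ and the matrix $e_0(\zeta)=\operatorname{sym}(b_0\otimes\zeta)$ by $(\mathcal W_0''e_0)\zeta=\mathfrak f$. Set
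$$\mathsf R_0(\zeta)=|b_0|^2\,\mathcal W_0''(\zeta\otimes\zeta)+\mathcal W_0'''[e_0,e_0]\in\mathrm{Sym}.$$

**A3.** At some point $x_0\in\Omega$, the matrices $\mathfrak f\otimes\mathfrak f$ and $\mathsf R_0(\zeta)$, $\zeta\neq0$, span $\mathrm{Sym}$.

The field $\mathfrak f$ may vanish at some points and need not be tangent to the boundary. The energy may depend on it. Section A.2 shows that **A3** holds for every $\mathfrak f\not\equiv0$ when $\mathcal W_0'''=0$, and for all isotropic materials outside one hyperplane of elastic constants.

### 2.3. Linearized operators and stable equilibria

Put $\mathcal L=\mathcal W+\xi\,\mathfrak f\cdot E\mathfrak f+\mathfrak p\det F$ and $\mathbb A=\partial\sigma/\partial F$. For a triple $X$ at a fixed time, define
$$a_X(v,\varphi)=\int_\Omega\partial_F^2\mathcal L[\nabla v,\nabla\varphi],\qquad 
\ell_X(v)=\int_\Omega\operatorname{cof}F:\nabla v=\int_{\Gamma_N}v\cdot(\operatorname{cof}F)n,$$
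and $V_X=V\cap\ker\ell_X$. The linearized strain, fiber stretch and elasticity operator are
$$e(v)=\operatorname{sym}(F^T\nabla v),\qquad Bv=\mathfrak f\cdot e(v)\mathfrak f,\qquad Lv=-\operatorname{div}(\mathbb A\nabla v).$$
By Piola's identity, $a_X(v,\varphi)=(Lv,\varphi)$ when $\varphi$ has compact support. The acoustic tensor is defined by $\mathsf Q(\zeta)b=(\mathbb A(b\otimes\zeta))\zeta$.

**Definition 2.1.** An *equilibrium* is a time-independent triple $\bar X$ solving (1). Its state is $\bar U=(\bar u,0)$. It is *stable* if $a_{\bar X}$ is coercive on $V_{\bar X}$. We denote by $\mathcal E$ the set of endpoints of smooth paths of stable equilibria with $\bar\xi\ge0$ that start from rest, $\bar X=0$.

Rest is stable by **A2** and Korn's inequality.

Suppose that $a_X$ is coercive on $V_X$. Since $|\ell_X(v)|^2\le C\|v\|\|v\|_{H^1}$, the form $a_X$ satisfies Gårding's inequality on $V$. The problem
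$$a_X(v,\varphi)+\pi\ell_X(\varphi)=(f,\varphi)+\int_{\Gamma_N}g\cdot\varphi\quad(\varphi\in V),\qquad\ell_X(v)=h\tag{2}$$
has a unique solution $(v,\pi)\in V\times\mathbb R$. As $\Gamma_D$ and $\Gamma_N$ do not meet, elliptic regularity [14, Chapter 4] gives, for $k\ge0$,
$$\|v\|_{H^{k+2}}+|\pi|\le C_k\big(\|f\|_{H^k}+\|g\|_{H^{k+1/2}}+|h|\big).\tag{3}$$

### 2.4. Compatible states

Equation (1b), evaluated at any point of $\Gamma_N$, gives
$$\mathfrak p=-\frac{\sigma n\cdot(\operatorname{cof}F)n}{|(\operatorname{cof}F)n|^2}.\tag{4}$$
By (1a) and (4), the Taylor series in time of a solution is determined by its state and by the Taylor series of $\xi$. Two solutions therefore glue smoothly when these data agree.

**Definition 2.2.** A state $U$ is *compatible* with an equilibrium $\bar X$ if it is the state at $t=0$ of a triple with tension $\bar\xi$ that satisfies (1) to infinite order at $t=0$. Such a triple is a *history* of $U$ if it is defined on $[-1,0]$ and equals $\bar X$ near $t=-1$.

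These are the usual compatibility conditions of all orders. They hold for every state of a smooth motion with tension $\bar\xi$. They also hold for $(\bar u+v_0,v_1)$ with arbitrary small $v_0,v_1\in C_c^\infty(\Omega;\mathbb R^3)$.

**Lemma 2.3.** *Given $\bar X$, $k$ and $\varepsilon>0$, there are $r$ and $\delta>0$ such that every compatible state with $\|U-\bar U\|_r\le\delta$ has a history $X^0$ with $\|X^0-\bar X\|_k\le\varepsilon$.*

*Proof.* By (1a) and (4), the Taylor coefficients of $X^0-\bar X$ of order at most $k$ are small in $C^k$, for suitable $r$ and $\delta$. Sum the Taylor series by Borel's procedure, with a fixed cut-off for these terms and sufficiently narrow cut-offs for the others. ∎

## 3. Wellposedness results

We need smooth solutions on a fixed time interval, and also slow solutions on long intervals. Both will follow from the Nash–Moser theorem in the form given by Hamilton [9, Theorems II.3.1.1 and III.1.1.1]:

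> Let $\Psi$ be a smooth tame map from an open subset of a tame Fréchet space into a tame Fréchet space. Suppose that every $\Psi'(w)$ is invertible, and that $(w,g)\mapsto\Psi'(w)^{-1}g$ is continuous and tame. Then $\Psi$ is locally invertible, with smooth tame local inverses.

### 3.1. The linear system along a slow path

Let $\bar X(s)$, $0\le s\le1$, be a smooth path of stable equilibria that is constant near its ends. Extend it as a constant for $s<0$.

In the variable $s=t/T$, we solve (1) with $\xi=\bar\xi(s)$ by a formal power series in $T^{-2}$ with leading term $\bar X(s)$. Each further coefficient solves a problem (2) whose data are determined by the previous coefficients. It is smooth by (3), and it vanishes near $s=0$ and $s=1$. Borel summation gives triples $\bar X_T$ on $[-1,T]$, equal to $\bar X(0)$ for $t\le0$, such that for all $r$ and $j$
$$\|\bar X_T-\bar X(\cdot/T)\|_r=O(T^{-2}),\qquad\|\partial_t\bar X_T\|_r=O(T^{-1}),\qquad\|\mathcal P(\bar X_T)\|_r=O(T^{-j}).\tag{5}$$
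Here $\mathcal P(X)$ collects the left-hand sides of (1a)–(1c).

For functions defined for $-1\le t\le T$, put
$$|w|_r=\sum_{j\le r}T^{r-j}\|w\|_j.$$
This norm is equivalent to $T^r\|w\|_0+\|w\|_r$, so it satisfies the interpolation inequalities uniformly in $T\ge1$. For $w=(v,\pi,\eta)$, flat at $t=-1$ and with $v=0$ on $\Gamma_D$, define
$$\Psi_T(w)=\big(\mathcal P(\bar X_T+w)-\mathcal P(\bar X_T),\ \eta\big).$$

**Lemma 3.1.** *There are $d$, $T_0$ and $\delta>0$ with the following property. If $T\ge T_0$, $|w|_d\le\delta$, and $g$ is smooth and flat at $t=-1$, then $\Psi_T'(w)\hat w=g$ has a unique smooth solution that is flat at $t=-1$. It satisfies*
$$|\hat w|_r\le C_r\big(|g|_{r+d}+|w|_{r+d}|g|_d\big),$$
*with $C_r$ independent of $T$. If $g=0$ for $t\le t_0$, then $\hat w=0$ for $t\le t_0$. For a constant path one can take $T_0=1$.*

The proof is given in section A.1.

### 3.2. Existence results for the state system

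**Proposition 3.2.** *Let $k\in\mathbb N$ and $\varepsilon>0$.*

*(i) For a path as above, there are $T$, $r$ and $\delta>0$ with the following property. Every state $U$ compatible with $\bar X(0)$, with $\|U-\bar U(0)\|_r\le\delta$, is the initial state of a smooth solution on $[0,T]$ such that*
$$\xi=\bar\xi(t/T),\qquad\|X-\bar X(\cdot/T)\|_k\le\varepsilon.$$

*(ii) For a stable equilibrium $\bar X$, there are $r_0$, $\delta_0>0$ and constants $C_r$ with the following property. Let $X^0$ be a history, and let $\eta$ be smooth on $\overline\Omega\times[0,1]$ and flat at $t=0$, with $\|X^0-\bar X\|_{r_0}+\|\eta\|_{r_0}\le\delta_0$. Then $X^0$ is continued on $[0,1]$ by a smooth solution $X$ with tension $\bar\xi+\eta$, such that $\|X-\bar X\|_k\le\varepsilon$ and*
$$\|X-\bar X\|_r\le C_r\big(1+\|X^0-\bar X\|_{r+r_0}+\|\eta\|_{r+r_0}\big)\quad\text{for all }r.\tag{6}$$
*The restriction of $X$ to $[0,t]$ depends only on $X^0$ and $\eta|_{[0,t]}$.*

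*Proof.* To obtain uniformity in $T$, let $\Psi=(\Psi_T)$ act on sequences $(w_T)$ indexed by the integers $T\ge T_0$, with the norms $\sup_T|w_T|_r$.

The source and target spaces are tame. Indeed, extend each function to $\mathbb R^4$ by Seeley's operator. Take its Littlewood–Paley decomposition, merging all frequencies below $T$ into the block of index $\lceil\log_2T\rceil$. Flatness at $t=-1$ and the Dirichlet condition are restored by projections that are bounded in every $C^r$. This exhibits the spaces as tame direct summands of a space of exponentially decreasing sequences in a Banach space.

The map $\Psi$ is smooth and tame by (5) and the Moser inequalities. The inverses of its derivatives are tame by Lemma 3.1, and continuous by the resolvent identity. Thus $\Psi$ has a smooth tame inverse on a convex neighborhood of $0$, with $\Psi^{-1}(0)=0$.

We apply this inverse to sequences with one nonzero entry. Differentiating $\Psi^{-1}$ along a segment and using Lemma 3.1 shows that it is causal: data that agree for $t\le t_0$ have preimages that agree for $t\le t_0$.

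Let $X^0$ be a history close to $\bar X(0)$. Since $\mathcal P(X^0)$ is flat at $t=0$, its extension by zero is smooth. Set
$$X=\bar X_T+\Psi_T^{-1}\big(\mathbf 1_{t\le0}\mathcal P(X^0)-\mathcal P(\bar X_T),\ \mathbf 1_{t\ge0}\,\eta\big).$$
Then $X$ solves (1) for $t\ge0$. For $t\le0$, the argument of $\Psi_T^{-1}$ agrees with the image under $\Psi_T$ of a small extension of $X^0-\bar X(0)$. Causality gives $X=X^0$ there.

For (ii), take the constant path and $T=1$, and use the continuity and the tame estimate of $\Psi^{-1}$. For (i), take $\eta=0$. By (5), each $|\mathcal P(\bar X_T)|_r$ tends to zero as $T\to\infty$. Fix $T$ large, and then make the history small by Lemma 2.3. ∎

## 4. The fiber stretch determines the strain

### 4.1. Equilibria near rest

For smooth $\xi(x)$ with $\|\xi\|_3<\delta_1$, the implicit function theorem in $(H^4\cap V)\times\mathbb R$ gives a small equilibrium $X[\xi]$. It is smooth by elliptic regularity. For $\delta_1$ small it is stable, and Korn's inequality persists in the form
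$$\|v\|_{H^1}\le C\|e(v)\|,\qquad v\in V.\tag{7}$$
By (3) and the analytic implicit function theorem, $\xi\mapsto X[\xi]$ is analytic along segments, with values in every $H^k$.

Let $\mathcal T$ be the convex set of polynomials $\xi$ that are positive on $\overline\Omega$ and satisfy $\|\xi\|_3<\delta_1$. For $\xi\in\mathcal T$, the path $X[s\xi]$ shows that $X[\xi]\in\mathcal E$.

We use the following theorem of Morrey [15, section 6.7]. A smooth solution of an analytic elliptic system, with analytic boundary conditions on an analytic boundary, is analytic up to the boundary if the linearized problem satisfies the complementing condition. Here that condition follows from Gårding's inequality. Hence $X[\xi]$ is analytic near $\overline\Omega$ for every $\xi\in\mathcal T$.

Regard the entries of $\mathbb A$ and of $F\mathfrak f\otimes\mathfrak f$, together with all their $x$-derivatives, as functions of $(x,\xi)\in\overline\Omega\times\mathcal T$. Let $\mathcal O$ be the real algebra that they generate.

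This algebra is an integral domain. Indeed, let $c_1,c_2\in\mathcal O$ be nonzero. By analyticity along segments, there is one $\xi$ for which neither $c_1(\cdot,\xi)$ nor $c_2(\cdot,\xi)$ vanishes identically. Their product is then nonzero by analyticity in $x$.

### 4.2. A relation between the operators $BL^j$

**Lemma 4.1.** *There are an integer $m\ge2$ and scalar differential operators $Y_j$, $0\le j\le m/2$, with coefficients in $\mathcal O$, such that*
$$\sum_jY_jBL^j=0,\qquad\operatorname{ord}Y_j\le m-2j,\qquad\operatorname{ord}Y_0=m.\tag{8}$$

*Proof.* Let $\mathbb K$ be the fraction field of $\mathcal O$. The ring $\mathcal D=\mathbb K[\partial_1,\partial_2,\partial_3]$ of differential operators is a Noetherian domain. It therefore has a skew field of fractions $\mathcal Q$, in which finitely many elements have a common left denominator [13, Chapters 1–2].

The order extends to $\mathcal Q$ by $\operatorname{ord}(Y^{-1}Z)=\operatorname{ord}Z-\operatorname{ord}Y$. It is additive on products, and the order of a sum is at most the largest order of its terms. Write $\mathcal Q_k=\{\operatorname{ord}\le k\}$. Every nonzero left $\mathcal Q_0$-submodule of $\mathcal Q_1$ is some $\mathcal Q_k$ with $k\le1$. Hence $(\mathcal Q_1)^3$ is a Noetherian $\mathcal Q_0$-module.

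The principal symbol $-\mathsf Q(\zeta)$ of $L$ has nonzero determinant. Thus $\operatorname{ord}(wL)=\operatorname{ord}w+2$ for rows $w\in\mathcal D^3$, and therefore for $w\in\mathcal Q^3$. The $\mathcal Q$-linear map $w\mapsto wL$ is injective, hence bijective. The rows $BL^j$ are thus defined for all $j\in\mathbb Z$, and have order $1+2j$.

The increasing sequence of submodules
$$\mathcal M_i=\sum_{j\ge-i}\mathcal Q_{-2j}BL^j\subset(\mathcal Q_1)^3$$
is eventually constant. So $\partial_1^{2i+2}BL^{-i-1}\in\mathcal M_i$ for some $i$. Multiplying by $\partial_1^{-2i-2}$ on the left and by $L^{i+1}$ on the right gives a finite sum
$$B=\sum_{j\ge1}P_jBL^j,\qquad\operatorname{ord}P_j\le-2j.$$
Multiply by a common left denominator $Y_0$ of the $P_j$, and then clear the denominators in $\mathbb K$. This gives (8). Since $B\ne0$, some $P_j$ is nonzero, so $m\ge2$. ∎

### 4.3. Differentiation with respect to the tension

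At an equilibrium $X[\xi]$, and for $\zeta\ne0$, put
$$b=-(\mathfrak f\cdot\zeta)\,\mathsf Q(\zeta)^{-1}F\mathfrak f,\qquad N=b\otimes\zeta.\tag{9}$$

**Lemma 4.2.** *There is a symmetric matrix $\mathsf R(x,\zeta)$, continuous in $(x,\zeta)$, such that for every matrix $H$*
$$\partial_F^3\mathcal W[N,N,H]+2(\mathfrak f\cdot\zeta)\,b\cdot H\mathfrak f=\mathsf R(x,\zeta):\operatorname{sym}(F^TH).\tag{10}$$
*If $\delta_1$ and the ball $\omega\Subset\Omega$ centered at $x_0$ are small enough, then $\mathfrak f\otimes\mathfrak f$ and the matrices $\mathsf R(x,\zeta)$ span $\mathrm{Sym}$, for every $x\in\omega$ and $\xi\in\mathcal T$.*

*Proof.* Write $e_N=\operatorname{sym}(F^TN)$, $e_H=\operatorname{sym}(F^TH)$ and $\Sigma=\mathcal W'+\xi\,\mathfrak f\otimes\mathfrak f$. As $E$ is quadratic in $F$, the chain rule gives
$$\partial_F^3\mathcal W[N,N,H]=\mathcal W'''[e_N,e_N,e_H]+|b|^2\mathcal W''[\zeta\otimes\zeta,e_H]+2\,b\cdot H(\mathcal W''e_N)\zeta.$$
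Since $\mathbb AN=N\Sigma+F\mathcal W''e_N$, definition (9) reads
$$(\mathcal W''e_N)\zeta+(\mathfrak f\cdot\zeta)\mathfrak f=-(\zeta\cdot\Sigma\zeta)F^{-1}b.$$
Moreover $b\cdot HF^{-1}b=F^{-1}b\cdot e_HF^{-1}b$. Hence (10) holds with
$$\mathsf R=\mathcal W'''[e_N,e_N]+|b|^2\mathcal W''(\zeta\otimes\zeta)-2(\zeta\cdot\Sigma\zeta)\,F^{-1}b\otimes F^{-1}b.$$
At rest this equals $(\mathfrak f\cdot\zeta)^2\mathsf R_0(\zeta)$. By **A3**, finitely many $\zeta$ with $\mathfrak f(x_0)\cdot\zeta\neq0$ give a spanning family at $x_0$. This property persists under small perturbations. ∎

**Proposition 4.3.** *For $\xi^*$ in a dense subset $\mathcal T^*$ of $\mathcal T$, the operators $e$, $B$, $L$ of the equilibrium $X[\xi^*]$ satisfy*
$$q\,e(\varphi)=\sum_{|\alpha|+2j\le m}c_{j\alpha}\,\partial^\alpha BL^j\varphi\qquad\text{for every smooth }\varphi.\tag{11}$$
*Here the scalar $q$ and the matrices $c_{j\alpha}$ are analytic near $\overline\Omega$, and $q\not\equiv0$.*

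*Proof.* Let $y_j(x,\zeta)$ be the part of degree $m-2j$ of the symbol of $Y_j$, obtained by replacing $\partial$ with $\zeta$. Let $\mathcal T^*$ be the set of tensions for which $y_0\not\equiv0$. It is nonempty by (8). It is dense for the $C^\infty$ topology by analyticity along segments.

Fix $\xi^*\in\mathcal T^*$. For $x\in\Omega$, let $\mathcal N_x$ be the span of the linear forms
$$\varphi\mapsto\partial^\alpha BL^j\varphi(x),\qquad|\alpha|+2j\le m.$$
These act on the finite-dimensional space of jets of order $m+1$.

*Step 1: differentiation of (8).* Denote by $\delta$ the derivative at $\xi^*$ in a direction $\eta$. The variation $v=\delta u$ solves (2) with right-hand side $-\int\eta B\varphi$ and $h=0$. We have
$$(\delta B)\varphi=(\nabla v\,\mathfrak f)\cdot(\nabla\varphi\,\mathfrak f),\qquad
(\delta L)\varphi=-\operatorname{div}\big(\partial_F^3\mathcal W[\nabla v,\nabla\varphi]+\eta\,\nabla\varphi\,\mathfrak f\otimes\mathfrak f\big).$$
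For polynomial $\eta$, differentiating (8) gives
$$\mathcal K_\eta:=\sum_jY_j\,\delta(BL^j)=-\sum_j(\delta Y_j)BL^j.$$
Thus the form $\varphi\mapsto\mathcal K_\eta\varphi(x)$ belongs to $\mathcal N_x$. By density and (3), this remains true for every smooth $\eta$. We allow complex $\eta$ by complexifying $\mathcal N_x$.

*Step 2: oscillating variations.* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $\omega$. Take $\eta=\chi e^{i\tau\zeta\cdot x}$ and write
$$v=(i\tau)^{-1}\chi\,b\,e^{i\tau\zeta\cdot x}+v'.$$
By (9), the terms of order $\tau$ cancel in the equation $Lv=\operatorname{div}(\eta F\mathfrak f\otimes\mathfrak f)$. So $v'$ solves (2) with $g=0$, $h=0$ and $\|f\|_{H^{m-1}}=O(\tau^{m-1})$. By (3), $\|v'\|_{H^{m+1}}=O(\tau^{m-1})$. Therefore, in $L^2(\omega)$ as $\tau\to\infty$,
$$(i\tau)^{-m}e^{-i\tau\zeta\cdot x}\,\partial^\alpha(\nabla v,\eta)\longrightarrow
\begin{cases}\zeta^\alpha(N,1)&\text{if }|\alpha|=m,\\0&\text{if }|\alpha|<m.\end{cases}\tag{12}$$

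Now expand
$$\delta(BL^j)=(\delta B)L^j+\sum_{l<j}BL^l(\delta L)L^{j-1-l}.$$
After composition with $Y_j$, the first term contains at most $m-2j$ derivatives of $(\nabla v,\eta)$. The term of index $l$ contains at most $m-2j+2l+2$. Only $Y_0\,\delta B$ and the terms $Y_jBL^{j-1}\delta L$ can therefore contribute to the limit.

Put $H=\nabla\varphi(x)$, and let $B(\zeta)=(\mathfrak f\cdot\zeta)(F\mathfrak f)^T$ be the symbol of $B$. By (12), the coefficients of $(i\tau)^{-m}e^{-i\tau\zeta\cdot x}\mathcal K_\eta$ converge in $L^2(\omega)$ to those of the form
$$y_0\,(\mathfrak f\cdot\zeta)\,b\cdot H\mathfrak f-\sum_{j\ge1}y_jB(\zeta)(-\mathsf Q)^{j-1}\big(\partial_F^3\mathcal W[N,H]+H\mathfrak f\otimes\mathfrak f\big)\zeta.$$
The principal symbol of (8) is $\sum_{j\ge0}y_jB(\zeta)(-\mathsf Q)^j=0$. It gives
$$\sum_{j\ge1}y_jB(\zeta)(-\mathsf Q)^{j-1}=y_0B(\zeta)\mathsf Q^{-1}=-y_0b^T.$$
By (10), the limit form is
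$$\varphi\mapsto y_0(x,\zeta)\,\mathsf R(x,\zeta):e(\varphi)(x).\tag{13}$$
A subsequence converges almost everywhere, so (13) belongs to $\mathcal N_x$ for almost every $x\in\omega$.

*Step 3: conclusion.* For almost every $x\in\omega$, this holds for all nonzero rational $\zeta$, and the polynomial $y_0(x,\cdot)$ is nonzero. By continuity, the form $\mathsf R(x,\zeta):e(\varphi)(x)$ then belongs to $\mathcal N_x$ for every $\zeta\ne0$. So does $B\varphi(x)=\mathfrak f\otimes\mathfrak f:e(\varphi)(x)$. By Lemma 4.2, every component of $e(\varphi)(x)$ belongs to $\mathcal N_x$.

Consider the analytic matrix whose rows are the coefficients of the operators $\partial^\alpha BL^j$. Let $\varrho$ be its maximal rank on $\overline\Omega$, and let $q\not\equiv0$ be a minor of size $\varrho$. Append the row of one component of $e$. All minors of size $\varrho+1$ vanish almost everywhere in $\omega$, hence identically. Expanding those that border $q$ along the added column gives (11). ∎

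## 5. Controllability results

Fix $\xi^*\in\mathcal T^*$ and $X^*=X[\xi^*]$. In this section $a,\ell,e,B,L$ are taken at $X^*$.

### 5.1. The linearized system

Let $A$ be the positive self-adjoint operator in $L^2(\Omega;\mathbb R^3)$ associated with $a$ on $V_{X^*}$. It acts as $L$ on its domain. Put $D=A^{1/2}$, and let $\Pi_\Lambda$ be the spectral projector on $\{D\le\Lambda\}$. By (3), $\|v\|_{H^k}\le C_k\|D^kv\|$.

We regard $\mathcal H=L^2(\Omega;\mathbb C^3)$ as a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$. The linearized system is
$$(\ddot v,\varphi)+a(v,\varphi)=-\int_\Omega\eta B\varphi,\qquad v(t),\varphi\in V_{X^*}.$$
With $Z=v-iD^{-1}\dot v$ and the bounded operator $\mathcal B=(BD^{-1})^*$, it becomes
$$\dot Z=iDZ+i\mathcal B\eta.\tag{14}$$
For $\phi\in\mathcal H$, put $\varphi_\phi(t)=\operatorname{Im}(D^{-1}e^{itD}\phi)$. Solutions of (14) with real $\eta$ satisfy
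$$\frac d{dt}\langle Z,e^{itD}\phi\rangle=\int_\Omega\eta\,B\varphi_\phi.\tag{15}$$

**Lemma 5.1.** *There are $C,K_1,M$ such that, for $0<\epsilon\le1$, every interval $J$ with $0<|J|\le1$, and every $\phi\in\bigcap_k\operatorname{Dom}(D^k)$,*
$$\|\phi\|\le C(\epsilon|J|)^{-K_1}\|B\varphi_\phi\|_{L^2(\Omega\times J)}+\epsilon\|D^M\phi\|.$$

*Proof.* Write $\varphi=\varphi_\phi$ and take $M=2m+8$. For $t\in J$, inequality (7) gives
$$\|\phi\|^2=\|\dot\varphi(t)\|^2+\|D\varphi(t)\|^2\le C\big(\|e(\varphi(t))\|^2+\|e(\dot\varphi(t))\|^2\big).$$
We have $BL^j\varphi=(-1)^j\partial_t^{2j}B\varphi$. Thus (11) yields
$$|q|\big(|e(\varphi)|+|e(\dot\varphi)|\big)\le C\|B\varphi\|_{C^{m+1}(\Omega\times J)}.$$
Rescaling $J$ to unit length and using Sobolev interpolation, we get
$$\|B\varphi\|_{C^{m+1}(\Omega\times J)}\le C|J|^{-m-2}\|B\varphi\|_{L^2(\Omega\times J)}^{1/2}\|D^M\phi\|^{1/2}.$$

By the Weierstrass preparation theorem, there is $\kappa>0$ such that $\{x\in\Omega:|q|<\theta\}$ has measure at most $C\theta^{2\kappa}$. On this set we use $|e(\varphi)|+|e(\dot\varphi)|\le C\|D^M\phi\|$. Altogether,
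$$\|\phi\|\le C\theta^{-1}|J|^{-m-2}\|B\varphi\|_{L^2(\Omega\times J)}^{1/2}\|D^M\phi\|^{1/2}+C\theta^\kappa\|D^M\phi\|.$$
Choose $C\theta^\kappa=\epsilon/2$ and apply Young's inequality. ∎

The next lemma uses the classical penalized duality method.

**Lemma 5.2.** *There is $K\ge1$ with the following property. For $\Lambda\ge1$, $0<\epsilon\le1$ and $Z_0\in\Pi_\Lambda\mathcal H$, there is a smooth real $\eta$, supported in $\overline\Omega\times(0,1/\Lambda)$, such that the solution of (14) with $Z(0)=Z_0$ satisfies*
$$\|Z(1/\Lambda)\|\le2\epsilon\|Z_0\|,\qquad\|\eta\|_r\le C_r\Lambda^r(\Lambda/\epsilon)^K\|Z_0\|\quad\text{for all }r.$$

*Proof.* Let $\rho\in C_c^\infty(-\frac14,\frac14)$ be even and nonnegative, with integral $1$. Then $\hat\rho\ge\frac12$ on $[0,1]$. Put $\rho_\Lambda(t)=\Lambda\rho(\Lambda t)$ and $J=(\frac1{3\Lambda},\frac2{3\Lambda})$. Define $\mathcal S:\mathcal H\to L^2(\Omega\times J)$ by
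$$\mathcal S\phi=\rho_\Lambda*B\varphi_\phi=B\varphi_{\hat\rho(D/\Lambda)\phi}.$$
We have $\|D^k\hat\rho(D/\Lambda)\phi\|\le C_k\Lambda^k\|\phi\|$. Apply Lemma 5.1 to $\hat\rho(D/\Lambda)\phi$, with a small multiple of $\epsilon\Lambda^{-M}$ in place of $\epsilon$. This gives
$$\|\Pi_\Lambda\phi\|\le R\|\mathcal S\phi\|+\epsilon\|\phi\|,\qquad R=C(\Lambda^{M+1}/\epsilon)^{K_1}.$$

Let $\phi$ solve $(R^2\mathcal S^*\mathcal S+\epsilon^2)\phi=Z_0$. Then
$$R^2\|\mathcal S\phi\|^2+\epsilon^2\|\phi\|^2=\langle Z_0,\Pi_\Lambda\phi\rangle\le\|Z_0\|\big(R\|\mathcal S\phi\|+\epsilon\|\phi\|\big),$$
so $\epsilon\|\phi\|\le2\|Z_0\|$. Take $\eta=-R^2\rho_\Lambda*(\mathbf 1_J\mathcal S\phi)$. By (15),
$$e^{-iD/\Lambda}Z(1/\Lambda)=Z_0-R^2\mathcal S^*\mathcal S\phi=\epsilon^2\phi.$$
This proves the first bound. Time derivatives of $\eta$ fall on $\rho_\Lambda$, and space derivatives fall on $\mathcal S\phi$. Sobolev embedding then gives $\|\eta\|_r\le C_rR^2\Lambda^{r+2}\|\phi\|$, which proves the second bound. ∎

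### 5.2. Small-time controllability under a resting tension

Fix a smooth $\psi\in V$ with $\ell(\psi)=1$. To a solution $X$ of (1) with tension $\xi^*+\eta$ we associate
$$w=u-u^*,\qquad v=w-\ell(w)\psi\in V_{X^*},\qquad Z=v-iD^{-1}\dot v.$$

**Lemma 5.3.** *There is $\varepsilon_0>0$ such that, if $\|X-X^*\|_{12}\le\varepsilon_0$, then at each time*
$$\|w\|_{H^3}+\|\dot w\|_{H^1}\le C\|Z\|^{3/4},\tag{16}$$
$$\dot Z=iDZ+i\mathcal B\eta+\mathcal R,\qquad\|\mathcal R\|\le C\big(\|Z\|^{3/2}+\|\eta(t)\|_{C^2(\overline\Omega)}^2\big).\tag{17}$$

*Proof.* Let $y$ be the left-hand side of (16), and put $y'=y+\|\eta(t)\|_{C^2}$. By (1a) and (4), $\|\ddot w\|_{H^1}+|\mathfrak p-\mathfrak p^*|\le Cy'$. By (1c), $\ell(w)$ is the integral of terms that are quadratic and cubic in $\nabla w$. Consequently
$$|\ell(w)|+|\ell(\dot w)|\le Cy^2,\qquad|\ell(\ddot w)|\le Cy'^2.$$
The weak form of (1) is $(\ddot u,\varphi)+\int\partial_F\mathcal L:\nabla\varphi=0$. Expanding it at $X^*$, for $\varphi\in V_{X^*}$, gives
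$$(\ddot v,\varphi)+a(v,\varphi)+\int_\Omega\eta B\varphi=O(y'^2)\|\varphi\|_{H^1}.$$
Hence $\|\mathcal R\|\le Cy'^2$, and it remains to prove (16).

Interpolation gives $\|v\|_{H^3}\le C\|v\|^{3/4}\|v\|_{H^{12}}^{1/4}\le C\|Z\|^{3/4}$. We also have
$$\|\dot v\|^2\le\|D^{-1}\dot v\|\|D\dot v\|\le C\|Z\|\|\dot v\|_{H^1},\qquad\|\dot v\|_{H^1}\le C\|\dot v\|^{6/7}\|\dot v\|_{H^7}^{1/7}.$$
Together these give $\|\dot v\|_{H^1}\le C\|Z\|^{3/4}$. Thus $y\le C\|Z\|^{3/4}+Cy^2$, and the last term is absorbed for small $\varepsilon_0$. ∎

A smooth solution need not lie in the domains of high powers of $D$, because the boundary conditions are nonlinear. We estimate its high frequencies through its regularity in time.

**Lemma 5.4.** *In the setting of Lemma 5.3, let $\Lambda\ge1$ and suppose that $\eta=0$ on $[t_0,t_0+1/\Lambda]$. Then for every integer $n\ge1$,*
$$\|(1-\Pi_\Lambda)Z(t_0)\|\le C_n\big(\Lambda^{-n}\|X-X^*\|_{n+2}+\|Z(t_0)\|^{3/2}\big).$$

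*Proof.* By (17) and Gronwall's lemma,
$$Z(t_0+s)=e^{isD}Z(t_0)+O(\|Z(t_0)\|^{3/2}),\qquad0\le s\le1/\Lambda.$$
Take the $n$-th forward difference with step $0<h<1/(n\Lambda)$. We obtain
$$\|(e^{ihD}-1)^nZ(t_0)\|\le h^n\sup\|\partial_t^nZ\|+C_n\|Z(t_0)\|^{3/2}.$$
Square this inequality and average over $h$. For spectral values $\lambda\ge\Lambda$, the average of $|e^{ih\lambda}-1|^{2n}$ is at least a constant $c_n>0$. The result follows. ∎

We can now state the first main result.

**Theorem 5.5.** *Assume **A1–A3**, and let $X^*=X[\xi^*]$ with $\xi^*\in\mathcal T^*$. For all $T>0$, $k\in\mathbb N$ and $\varepsilon>0$, there are $r$ and $\delta>0$ with the following property. If $U_0,U_1$ are compatible with $X^*$ and $\|U_i-U^*\|_r\le\delta$, then (1) has a smooth solution $X$ on $[0,T]$ with initial state $U_0$ and final state $U_1$. It satisfies $\|X-X^*\|_k\le\varepsilon$, and $\xi-\xi^*$ is flat at $0$ and $T$.*

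*Proof.* System (1) is reversible in time. It therefore suffices to steer $U_0$ to $U^*$ in a time at most $T/2$, with $\xi-\xi^*$ flat at both ends. We may assume $k\ge12$ and $\varepsilon\le\varepsilon_0$. Let $r_0,\delta_0$ be given by Proposition 3.2(ii). Let $X^0$ be a history of $U_0$, and put $h_r=\|X^0-X^*\|_r$. By Lemma 2.3, any fixed $h_r$ can be made as small as we wish.

*Step 1: the scheme.* Set
$$\gamma=\frac1{8K},\qquad\beta=1+\frac\gamma2,\qquad\nu_0=8(K+r_0+2),$$
$$\Lambda_{j+1}=\Lambda_j^\beta,\qquad t_0=0,\qquad t_{j+1}=t_j+\frac1{\Lambda_j}.$$
We take $\Lambda_0$ so large that $\Lambda_{j+1}\ge2\Lambda_j$ and $t_\infty=\lim t_j\le\min(1,T/2)$. The constants in Steps 1–3 do not depend on $j$ or $\Lambda_0$.

We construct controls $\eta_j$ supported in $(t_j,t_{j+1})$. Let $X_j$ be the solution on $[0,1]$ with control $\eta_0+\dots+\eta_{j-1}$. Let $Z_j$ be associated with $X_j$, and put $d_j=\|Z_j(t_j)\|$. We prove by induction that
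$$d_j\le\Lambda_j^{-\nu_0}.\tag{18}$$

Given (18), let $\eta_j$ be the control of Lemma 5.2, translated by $t_j$, for the data
$$\Lambda=\Lambda_j,\qquad\epsilon=d_j^\gamma,\qquad\Pi_{\Lambda_j}Z_j(t_j).$$
If $d_j=0$, take $\eta_j=0$. Then
$$\|\eta_j\|_r\le C_r\Lambda_j^{r+K}d_j^{7/8}.\tag{19}$$
By (18), this implies
$$\|\eta_j\|_{r_0}\le C\Lambda_j^{-1},\qquad\|\eta_j\|_r\le C_r\Lambda_j^r,\qquad\|\eta_j\|_2\le Cd_j^{3/4}.\tag{20}$$
For $\Lambda_0$ large and $h_{r_0}\le\delta_0/2$, the first bound shows that Proposition 3.2(ii) defines $X_{j+1}$. This solution coincides with $X_j$ up to time $t_j$.

*Step 2: the recursive estimate.* On $[t_j,t_{j+1}]$, estimates (17), (20) and Gronwall's lemma give $\|Z_{j+1}\|\le Cd_j^{3/4}$. Hence $\|\mathcal R\|\le Cd_j^{9/8}$ there. By Duhamel's formula and Lemma 5.2,
$$d_{j+1}\le2d_j^{1+\gamma}+Cd_j^{9/8}+\|(1-\Pi_{\Lambda_j})Z_j(t_j)\|.$$
We estimate the last term by Lemma 5.4 applied to $X_j$, whose control vanishes after $t_j$. With $c=r_0+2$, estimates (6) and (20) give
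$$\|X_j-X^*\|_{n+2}\le C_n\Big(1+h_{n+c}+\sum_{l<j}\Lambda_l^{n+c}\Big)\le C_n(1+h_{n+c})\Lambda_j^{(n+c)/\beta}.$$
Since $\beta>1$, the exponent $-n+(n+c)/\beta$ tends to $-\infty$ as $n\to\infty$. Also $\gamma\le1/8$. So for every $\nu$ there is $r(\nu)$ such that
$$d_{j+1}\le C_\nu\Big(d_j^{1+\gamma}+(1+h_{r(\nu)})\Lambda_j^{-\nu}\Big).\tag{21}$$

*Step 3: the induction.* Use (21) with $\nu=2\nu_0$, and require $h_{r(2\nu_0)}\le1$. Since $\beta<1+\gamma$, we obtain for $\Lambda_0$ large
$$d_{j+1}\le C\Lambda_j^{-\nu_0(1+\gamma)}\le\Lambda_{j+1}^{-\nu_0}.$$
Having fixed $\Lambda_0$, we choose $r$ and $\delta$ so that the two conditions on the history hold, together with (18) for $j=0$.

*Step 4: smoothness and the final state.* Suppose that $d_j=O(\Lambda_j^{-\nu})$. Then (21), with $2\nu$ in place of $\nu$, gives
$$d_j=O\big(\Lambda_j^{-\nu(1+\gamma)/\beta}\big).$$
By repetition, $d_j$ decays faster than every power of $1/\Lambda_j$. By (19), the series $\eta=\sum\eta_j$ converges in $C^\infty$. Its sum is flat at $0$ and at $t_\infty$.

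Let $X$ be the solution given by Proposition 3.2(ii) for this control. It equals $X_j$ on $[0,t_j]$, so $\|Z(t_\infty)\|=\lim d_j=0$. By (16), its state at $t_\infty$ is $U^*$. We continue it by $X^*$, and the result is smooth by section 2.4. ∎

### 5.3. Controllability by nonnegative tensions

The second main result covers all equilibria of $\mathcal E$, including rest.

**Theorem 5.6.** *Assume **A1–A3**, and let $\bar X_0,\bar X_1\in\mathcal E$. There are $T>0$, $r\in\mathbb N$ and $\delta>0$ with the following property. For $i=0,1$, let $U_i$ be a state compatible with $\bar X_i$ such that $\|U_i-\bar U_i\|_r\le\delta$. Then system (1) has a smooth solution $(u,\mathfrak p,\xi)$ on $[0,T]$ such that*
$$\xi\ge0\ \text{ on }\overline\Omega\times[0,T],\qquad(u,\dot u)(0)=U_0,\qquad(u,\dot u)(T)=U_1.$$
*Moreover $\xi=\bar\xi_0$ near $t=0$, and $\xi=\bar\xi_1$ near $t=T$.*

*Proof.* Fix $\xi^*\in\mathcal T^*$. Apply Theorem 5.5 with control time $1$ and $\varepsilon<\min\xi^*$, and let $r^*,\delta^*$ be the resulting constants.

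Join $\bar X_0$ to rest within $\mathcal E$, and join rest to $X^*$ by $X[s\xi^*]$. After reparametrization, this is a smooth path of stable equilibria with nonnegative tension, constant near its ends. Proposition 3.2(i) steers $U_0$, by a nonnegative tension, to a state $U_0'$ with $\|U_0'-U^*\|_{r^*}\le\delta^*$. This state is compatible with $X^*$, because the tension equals $\xi^*$ near the final time.

The same argument with time reversed gives a solution with nonnegative tension that goes from a state $U_1'$ of the same kind to $U_1$. Theorem 5.5 joins $U_0'$ to $U_1'$ by a positive tension. The three solutions glue smoothly by section 2.4. ∎

**Remark 5.7.** By (4), the pressure and all its time derivatives at time $T$ are those determined by the target state. The proof also keeps $u(\cdot,t)$ as close as we wish, in $C^1$, to the connecting equilibria. If their deformations are injective on $\overline\Omega$, the control can therefore be chosen so that $\mathrm{Id}+u(\cdot,t)$ is injective at all times.

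## 6. Conclusion

Under **A1–A3**, one family of contractile fibers controls the undamped body exactly near the stable equilibria of $\mathcal E$. A small resting tension removes all the modes that the fibers cannot detect at rest, whatever the fiber architecture.

Several questions are not settled here. The tension acts in the whole body, and we prove nothing for localized controls or for the damped system of [7]. Analyticity is used in section 4 and in Lemma 5.1, and we do not know whether it can be removed, or whether **A3** is necessary. Finally, the integer $m$ comes from a Noetherian argument, so the number of derivatives in the smallness condition is not explicit.

## Appendix A

### A.1. Proof of Lemma 3.1

Put $X=\bar X_T+w$. The tension component of $\hat w$ is prescribed by $g$, and we move it to the right-hand side. The other components solve
$$(\ddot v,\varphi)+a_X(v,\varphi)+\pi\ell_X(\varphi)=\langle f,\varphi\rangle\quad(\varphi\in V),\qquad\ell_X(v)=h,$$
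where $f$ consists of a volume density and a boundary density.

*Fixing the constraint.* Let
$$G=(\operatorname{cof}F)^{-T},\qquad\ell_0(z)=\int_{\Gamma_N}z\cdot n,\qquad V_0=V\cap\ker\ell_0.$$
Then $\ell_X(Gz)=\ell_0(z)$. Choose a smooth $\psi_0\in V$ with $\ell_0(\psi_0)=1$, and substitute $v=G(z+h\psi_0)$ and $\varphi=G\phi$. We obtain $z(t)\in V_0$ and
$$\mathfrak m_2(\ddot z,\phi)+\mathfrak m_1(\dot z,\phi)+\mathfrak m_0(z,\phi)+\tilde a(z,\phi)+\pi\ell_0(\phi)=\langle\tilde f,\phi\rangle.\tag{22}$$
The forms are
$$\mathfrak m_2=(G\,\cdot,G\,\cdot),\qquad\mathfrak m_1=2(\dot G\,\cdot,G\,\cdot),\qquad\mathfrak m_0=(\ddot G\,\cdot,G\,\cdot),\qquad\tilde a=a_X(G\,\cdot,G\,\cdot).$$

Take $d$ and $T_0$ large and $\delta$ small. By compactness of the path, the symmetric forms $\mathfrak m_2$ and $\tilde a$ are uniformly coercive on $L^2$ and on $V_0$, respectively. A large $T_0$ serves only to keep $\bar X_T$ close to the path, so it is not needed for a constant path. By (5) and $\|w\|_{d-1}\le\delta/T$, the coefficients of $\mathfrak m_0$, $\mathfrak m_1$, $\partial_t\mathfrak m_2$ and $\partial_t\tilde a$ are $O(1/T)$.

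Put
$$\theta_i=T^i+|w|_{i+d},\qquad\Theta_k=|g|_{k+d}+|w|_{k+d}|g|_d.$$
By the Moser inequalities, the coefficients of (22) have $C^{i+2}$ norms at most $C_i\theta_i/T$ for $i\ge1$. The densities of $\tilde f$ have $C^{k+2}$ norms at most $C_k\Theta_k/T$. Interpolation gives
$$\theta_i\Theta_k\le C_{i,k}\Theta_{i+k}.\tag{23}$$

*Time derivatives.* Write $z_k=\partial_t^kz$ and $\mathsf e_k=\sup_t(\|z_k\|_{H^1}+\|z_{k+1}\|)$. Differentiate (22) $k$ times and test with $z_{k+1}\in V_0$. The pressure disappears, and the leading terms give the derivative of the energy
$$\tfrac12\mathfrak m_2(z_{k+1},z_{k+1})+\tfrac12\tilde a(z_k,z_k).$$
Integrate by parts in time in $\langle\partial_t^k\tilde f,z_{k+1}\rangle$ and in the terms $(\partial_t^j\tilde a)(z_{k-j},z_{k+1})$, $j\ge1$.

The remaining terms that are quadratic in $(z_k,z_{k+1})$ contain $\mathfrak m_0$, $\mathfrak m_1$, $\partial_t\mathfrak m_2$ or $\partial_t\tilde a$, and are bounded by $C_k/T$ times the energy. The exceptions, such as $(\partial_t^2\mathfrak m_2)(z_k,z_{k+1})$, involve only $\|z_k\|\le\mathsf e_{k-1}$, and we count them as terms of lower order. After integration in time, the source and the terms of lower order are bounded by
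$$C_k\mathsf e_k\Big(\Theta_k+\sum_{i=1}^k\theta_i\mathsf e_{k-i}\Big).$$
Gronwall's lemma on an interval of length $T+1$ gives
$$\mathsf e_k\le C_k\Big(\Theta_k+\sum_{i=1}^k\theta_i\mathsf e_{k-i}\Big).$$
By induction and (23), $\mathsf e_k\le C_k\Theta_k$.

These estimates apply to Galerkin approximations in the fixed space $V_0$, which are flat at $t=-1$ because the data are. This gives a solution that is smooth in time with values in $V_0$. The multiplier $\pi$ is recovered by taking $\phi=\psi_0$. The estimate for $k=0$, on $[-1,t_0]$, gives uniqueness and causality.

*Space derivatives.* Let $S_k=\sum_{j+l\le k+1}\sup_t\|z_j\|_{H^l}$. Regard the $j$-th time derivative of (22) as an elliptic problem for $(z_j,\partial_t^j\pi)$. Apply the $H^2$ estimate to tangential derivatives, and recover the normal derivatives from the equation. For $j+l=k+1$ and $l\ge2$, Leibniz's rule gives
$$\|z_j\|_{H^l}+|\partial_t^j\pi|\le C_k\Big(\|z_{j+2}\|_{H^{l-2}}+\Theta_k+\sum_{i=1}^k\theta_iS_{k-i}\Big).$$
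The cases $l=0,1$ are controlled by $\mathsf e_k$. Induction on $k$ and $l$, with (23), yields $S_k\le C_k\Theta_k$ and the same bound for the derivatives of $\pi$ of order less than $k$.

Returning to $v$ and using Sobolev embedding, we obtain $\|\hat w\|_j\le C_j\Theta_{j+c}$ for a fixed $c$. Since $T^{r-j}\Theta_{j+c}\le\Theta_{r+c}$, the lemma follows after increasing $d$. ∎

### A.2. Examples of strain energies

Let $x_0$ be any point where $\mathfrak f\ne0$.

**Energies without cubic terms.** If $\mathcal W_0'''=0$ at $x_0$, then $\mathsf R_0(\zeta)$ is a positive multiple of $\mathcal W_0''(\zeta\otimes\zeta)$. These matrices span $\mathrm{Sym}$, so **A3** holds. This covers the Saint Venant–Kirchhoff energy. It also covers the Fung energies $c\,(e^{Q(x,E)}-1)$, where $c>0$ and $Q$ is a positive definite quadratic form in $E$, analytic in $x$. The form $Q$ may be anisotropic and built on the fiber direction.

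**Isotropic energies.** Suppose that at $x_0$
$$\mathcal W=\mu\operatorname{tr}E^2+\frac\lambda2(\operatorname{tr}E)^2+\frac{\alpha_1}3\operatorname{tr}E^3+\alpha_2\operatorname{tr}E\operatorname{tr}E^2+\frac{\alpha_3}3(\operatorname{tr}E)^3+O(|E|^4).$$
We claim that **A3** holds whenever
$$\lambda+3\mu+\alpha_1+2\alpha_2\ne0.\tag{24}$$

Normalize $|\mathfrak f|=|\zeta|=1$. Put $s=\mathfrak f\cdot\zeta$ and $c=(\lambda+\mu)/(\lambda+2\mu)\in(0,1)$. Then $\mu b_0=\mathfrak f-cs\zeta$, and
$$\mathcal W_0'''[e_0,e_0]=2\alpha_1e_0^2+4\alpha_2(\operatorname{tr}e_0)e_0+\big(2\alpha_2|e_0|^2+2\alpha_3(\operatorname{tr}e_0)^2\big)I.$$
Using $4e_0^2=2(b_0\cdot\zeta)e_0+|b_0|^2\zeta\otimes\zeta+b_0\otimes b_0$, we find on the unit sphere
$$\mu^2\mathsf R_0(\zeta)=-2c(1-c)(\lambda+3\mu+\alpha_1+2\alpha_2)\,s^2\,\zeta\otimes\zeta+P(\zeta),$$
where $P$ is an even polynomial of degree at most two.

Let $S\in\mathrm{Sym}$ be orthogonal to every $\mathsf R_0(\zeta)$. By (24), the polynomial $(\mathfrak f\cdot\zeta)^2\,\zeta\cdot S\zeta$ is divisible by the irreducible polynomial $|\zeta|^2$. So $S$ is a multiple of $I$. If $S$ is also orthogonal to $\mathfrak f\otimes\mathfrak f$, then $S=0$. This proves the claim.

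For the neo-Hookean energy $\mu\operatorname{tr}E-\mu\ln\det F+\frac\lambda2(\ln\det F)^2$, we have $\alpha_1=-4\mu$ and $\alpha_2=-\lambda$. The left-hand side of (24) is then $-(\lambda+\mu)\ne0$.

## References

[1] F. Alabau-Boussouira, J.-M. Coron, G. Olive, Internal controllability of first order quasilinear hyperbolic systems with a reduced number of controls, *SIAM J. Control Optim.* 55 (2017), 300–323.

[2] K. Beauchard, Local controllability of a 1-D Schrödinger equation, *J. Math. Pures Appl.* 84 (2005), 851–956.

[3] A. Bijalwan, J. J. Muñoz, Adjoint-based optimal control of contractile elastic bodies. Application to limbless locomotion on frictional substrates, arXiv:2307.14681.

[4] J.-M. Coron, Local controllability of a 1-D tank containing a fluid modeled by the shallow water equations, *ESAIM Control Optim. Calc. Var.* 8 (2002), 513–554.

[5] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

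[6] J.-M. Coron, P. Lissy, Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components, *Invent. Math.* 198 (2014), 833–880.

[7] S. Court, A hybrid optimal control problem constrained with hyperelasticity and the global injectivity condition, arXiv:2309.12973.

[8] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[9] R. S. Hamilton, The inverse function theorem of Nash and Moser, *Bull. Amer. Math. Soc.* 7 (1982), 65–222.

[10] F. Huang, Z. Liu, P. Zhang, Y. Zhuo, Global controllability of the Navier–Stokes equations with a scalar control, arXiv:2612.48905.

[11] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[12] F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

[13] J. C. McConnell, J. C. Robson, *Noncommutative Noetherian Rings*, American Mathematical Society, 2001.

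[14] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[15] C. B. Morrey, *Multiple Integrals in the Calculus of Variations*, Springer, 1966.

[16] D. Pighin, E. Zuazua, Controllability under positivity constraints of multi-d wave equations, arXiv:1804.02151.

[17] P.-F. Yao, Boundary controllability for the quasilinear wave equation, arXiv:math/0603280.

[18] C. Zhang, Internal control of systems of semilinear coupled 1-D wave equations, arXiv:1705.01383.

[19] E. Zuazua, A uniqueness result for the linear system of elasticity and its control theoretical consequences, *SIAM J. Control Optim.* 34 (1996), 1473–1495.
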